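# Naive Q(λ) Converges with Long Traces When Transition Noise Dominates the Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q\*(λ), or naive Q(λ), neither cuts nor reweights its eligibility traces. Under arbitrary behavior, its convergence has been guaranteed only for $\lambda<(1-\gamma)/(2\gamma)$. We show that noisy transitions allow far longer traces. Suppose that at each state the next-state distributions of all actions are within $\varepsilon$ of a common reference, in a likelihood-ratio sense that covers Gaussian noise. If
$$\varepsilon^2\Big(1+\log\frac{1-\lambda\gamma}{1-\gamma}\Big)\le c_0(1-\lambda\gamma)$$
for a small absolute constant $c_0$, the expected update converges geometrically to $Q^*$, from every initialization and for every sequence of behavior policies. The sampled algorithm converges almost surely if its update rates are balanced. The condition is necessary for greedy control up to a constant and the logarithm. For arbitrary sequences of target policies, and $1-\lambda\gamma\le\varepsilon/100$, the logarithm is necessary too. For diffusions with bounded controls acting through the noise, it follows that traces can have a fixed physical duration, and that the number of iterations does not grow as the time step vanishes.

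## 1 Introduction

An off-policy reinforcement learning algorithm must decide what to do with the part of a trajectory that follows an action its target policy would not have taken. The safe choices are to discard that part [23] or to reweight it [14, 18]. Harutyunyan, Bellemare, Stepleton and Munos [6] analyzed a third choice, which keeps the whole trajectory and corrects its rewards with the current Q-function. Their control algorithm Q\*(λ) is the naive Q(λ) of Sutton and Barto [21].

The guarantees for this approach are weak when the discount factor $\gamma$ is near one. In policy evaluation, [6] requires $\lambda\varepsilon_1<(1-\gamma)/\gamma$, where $\varepsilon_1$ is the $L^1$ distance between the two policies. In control it requires $\lambda<(1-\gamma)/(2\gamma)$, which is about $0.005$ for $\gamma=0.99$. Some restriction is needed, since the algorithm can oscillate [9]. Yet in the continuous-state experiment of [6], much larger values of $\lambda$ were stable and improved learning.

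We give a mechanism that makes long uncut traces safe. It depends on how far apart two policies are in the *transitions* they cause. In a noisy system controlled at high frequency, a single action barely changes the distribution of the next state. All policies are then close in this sense, although their long-run effects and their values may differ greatly.

Write $\varepsilon$ for this distance. Our main result is that the expected Q\*(λ) update converges globally, under any sequence of behavior policies, provided the trace length $1/(1-\lambda\gamma)$ is at most $\varepsilon^{-2}$ divided by a logarithmic factor. The horizon $1/(1-\gamma)$ restricts the trace length only through this logarithm. We assume nothing about mixing or the number of states. The algorithm is unchanged and knows neither the transition probabilities nor the behavior probabilities.

The operator is not a contraction in the supremum norm, so the proof studies long products of operators. Such a product assigns signed weights to trajectories of states. We prove that, over a suitable block of time, these weights become nonnegative up to an exponentially small error. The additive corrections thus combine into something very close to a likelihood ratio, which the algorithm never has to compute.

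After fixing notation, we define the distance and state three theorems: convergence of the expected update, convergence of the sampled update under balanced stepsizes, and a converse. We then prove them, apply them to controlled diffusions, and discuss earlier work.

## 2 Preliminaries

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, transition function $P$, reward $r$, and discount factor $\gamma\in(0,1)$. We write $\|\cdot\|$ for the supremum norm and the operator norm it induces. Transitions and policies act as linear maps:
$$(Pv)(x,a)=\sum_yP(y|x,a)v(y),\qquad(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a).$$
Thus $P^\pi=P\pi$ acts on Q-functions, and $P_\pi=\pi P$ is the Markov kernel that $\pi$ induces on states. The Bellman operators are $\mathcal T^\pi Q=r+\gamma P^\pi Q$ and $\mathcal TQ=r+\gamma P\max_aQ(\cdot,a)$, with fixed points $Q^\pi$ and $Q^*$.

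For a target $\pi$, a behavior $\mu$ and $\lambda\in[0,1]$, the corrected return operators of [6] are
$$\mathcal R^{\pi,\mu}_\lambda Q=Q+(I-\lambda\gamma P^\mu)^{-1}(\mathcal T^\pi Q-Q),\qquad \mathcal R^{*,\mu}_\lambda Q=Q+(I-\lambda\gamma P^\mu)^{-1}(\mathcal TQ-Q).$$
Their fixed points are $Q^\pi$ and $Q^*$. The linear part of the first is
$$M_{\pi,\mu}=\gamma(I-\lambda\gamma P^\mu)^{-1}(P^\pi-\lambda P^\mu)=\gamma P(I-\lambda\gamma P_\mu)^{-1}(\pi-\lambda\mu).\tag{1}$$

For any $Q,Q'$, the number $\max_aQ(x,a)-\max_aQ'(x,a)$ lies between the extreme values of $(Q-Q')(x,\cdot)$. Hence there is a policy $\tilde\pi$ such that
$$\mathcal TQ-\mathcal TQ'=\gamma P^{\tilde\pi}(Q-Q'),\qquad\mathcal R^{*,\mu}_\lambda Q-\mathcal R^{*,\mu}_\lambda Q'=M_{\tilde\pi,\mu}(Q-Q').\tag{2}$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Off-Policy Distance in Terms of Transitions

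**Definition 1.** Let $0<\varepsilon\le1/2$. A set $\Pi$ of policies is *$\varepsilon$-close* if there is a Markov kernel $P_0$ on $\mathcal X$ such that, for all $\pi\in\Pi$ and $x\in\mathcal X$, we have $P_\pi(\cdot|x)\ll P_0(\cdot|x)$ and
$$\Big\|\frac{P_\pi(\cdot|x)}{P_0(\cdot|x)}-1\Big\|_{L^p(P_0(\cdot|x))}\le\varepsilon\sqrt p\qquad\text{for }2\le p\le\varepsilon^{-2}.\tag{3}$$
The MDP has *action strength at most $\varepsilon$* if the set of all policies is $\varepsilon$-close.

By convexity, it suffices to check action strength on single actions. By Jensen's inequality, (3) is preserved when the distributions are passed through a common random map. There are three basic examples.

- If $|P(y|x,a)-P_0(y|x)|\le\varepsilon P_0(y|x)$ for all $x,a,y$, the action strength is at most $\varepsilon$.
- If actions shift the mean of a Gaussian disturbance, the action strength is of the order of the shift measured in standard deviations (Section 6).
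- In every MDP, $|\pi(a|x)-\mu(a|x)|\le\varepsilon\mu(a|x)$ for all $x,a$ implies that $\{\pi,\mu\}$ is $\varepsilon$-close.

Formula (1) shows why transitions matter. In a product of these operators, each inner factor $\pi-\lambda\mu$ is followed by $P$, and so appears as $P_\pi-\lambda P_\mu$. If that matrix is nonnegative, convergence is easy to prove. But this generally needs $1-\lambda$ of order at least $\varepsilon$. We will reach $1-\lambda$ of order nearly $\varepsilon^2$. There, the negative entries of a row can be much larger in total than the row sum $1-\lambda$.

## 4 Algorithm

Given behavior policies $(\mu_k)$, the expected updates are
$$\text{Q}^\pi(\lambda):\ Q_{k+1}=\mathcal R^{\pi,\mu_k}_\lambda Q_k,\qquad\qquad\text{Q}^*(\lambda):\ Q_{k+1}=\mathcal R^{*,\mu_k}_\lambda Q_k.\tag{4}$$
The policy $\mu_k$ may depend on all earlier iterates. Throughout, we put
$$L=1+\log\frac{1-\lambda\gamma}{1-\gamma}\ge1,\qquad\theta=1+\frac{1-\gamma}{4(1-\lambda\gamma)}\in\big(1,\tfrac54\big].$$

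**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds whenever*
$$\varepsilon^2L\le c_0(1-\lambda\gamma).\tag{5}$$

*(a) If $\Pi$ is $\varepsilon$-close, there is a single norm in which all the operators $\mathcal R^{\pi,\mu}_\lambda$ with $\pi,\mu\in\Pi$ are contractions of modulus $1/\theta$. In particular, Q$^\pi$(λ) converges to $Q^\pi$ if $\pi$ and all $\mu_k$ belong to $\Pi$.*

*(b) If the MDP has action strength at most $\varepsilon$, then for every $Q_0$ and every sequence of behavior policies, the control iteration in (4) satisfies*
$$\|Q_k-Q^*\|\le45\,\theta^{-k}\,\frac{\|\mathcal TQ_0-Q_0\|}{1-\gamma}.$$

The sampled algorithm draws a trajectory from $\mu_k$ in phase $k$. At the end of the trajectory it sets
$$Q_{k+1}(x,a)=Q_k(x,a)+\alpha_k(x,a)\sum_s\mathbb I\{(x_s,a_s)=(x,a)\}\sum_{t\ge s}(\lambda\gamma)^{t-s}\delta_t,\tag{6}$$
where $\delta_t=r_t+\gamma\max_aQ_k(x_{t+1},a)-Q_k(x_t,a_t)$. In evaluation, the maximum is replaced by the expectation under $\pi$. The index $s$ runs either over all times (every-visit) or over $s=0$ alone (initial-visit).

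Let $\mathcal H_k$ be the history before phase $k$. The behavior and the stepsizes $\alpha_k\ge0$ are $\mathcal H_k$-measurable. Let $D_k(x,a)$ be the conditional expectation of the number of visits counted in (6). We make three assumptions.

1. **Finite trajectories.** Trajectories end in an absorbing state with zero reward, where $Q_k$ is kept at zero. Their lengths have uniformly bounded conditional second moments.
2. **Minimum visit frequency.** $D_k(x,a)\ge D>0$ for all non-absorbing pairs.
3. **Balanced stepsizes.** There are $\mathcal H_k$-measurable scalars $\eta_k\ge0$ such that, almost surely, $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$, and $\alpha_k(x,a)D_k(x,a)=(1+o(1))\eta_k$ for all non-absorbing pairs.

**Theorem 2.** *Assume (5) and Assumptions 1–3. If the action strength is at most $\varepsilon$, the control version of (6) converges to $Q^*$ almost surely. If $\pi$ and all $\mu_k$ belong to a fixed $\varepsilon$-close set, the evaluation version converges to $Q^\pi$ almost surely.*

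The next theorem shows how little room there is to improve (5). All its examples have two actions, action strength at most $\varepsilon$, and a fixed behavior policy with full support.

**Theorem 3.** *Let $0<\varepsilon\le1/2$.*

*(a) Suppose $\varepsilon^2>144(1-\lambda\gamma)$. There is an MDP in which $Q^*$ is a linearly unstable fixed point of $Q\mapsto Q+\alpha(\mathcal R^{*,\mu}_\lambda Q-Q)$ for every $\alpha\in(0,1]$. There is also an MDP in which the control iteration in (4) fails to converge from initial points arbitrarily near $Q^*$.*

*(b) Suppose $1-\lambda\gamma\le\varepsilon/100$ and $\varepsilon^2L\ge1000(1-\lambda\gamma)$. There is an MDP with zero rewards, and a sequence of targets with $\pi_{k+2}=\pi_k$, for which $Q_{k+1}=\mathcal R^{\pi_k,\mu}_\lambda Q_k$ diverges exponentially from some $Q_0$. In particular, the conclusion of Theorem 1(a) fails.*

### Discussion

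Condition (5) allows $\lambda=1$ when $\varepsilon^2\le c_0(1-\gamma)$. More generally, it holds whenever
$$1-\lambda\gamma\ \ge\ C\varepsilon^2\log\Big(e+\frac{\varepsilon^2}{1-\gamma}\Big).$$
In the range $1-\lambda\gamma\le\varepsilon/100$, Theorems 1(a) and 3(b) determine the tradeoff for changing policies up to a constant factor. The targets in Theorem 3(b) are not greedy, so for Q\*(λ) itself a gap of one factor $L$ remains. Our proof gives a very small $c_0$. The theorem therefore describes how the safe trace length scales, and is not a numerical rule for choosing $\lambda$.

Assumption 3 can be met without a model:

- For arbitrary behaviors, use initial-visit updates with uniformly drawn starting pairs and a common stepsize.
- For a fixed behavior and starting distribution, use every-visit updates with the reciprocal of the visit count as stepsize. The law of large numbers gives Assumption 3.
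- For every-visit updates with changing behavior, hold the behavior and starting distribution fixed during the $i$th epoch of $2i^2$ trajectories. Use the first half of the epoch only to estimate $D_k$, and the second half to update with $\alpha_k=1/(k\hat D_k)$. Chebyshev's inequality and the Borel–Cantelli lemma give Assumption 3.

Some balance is needed for stability. Take one state and two actions with rewards $1$ and $0$, so that actions have no effect on transitions, and let $\mu$ be uniform. Near $Q^*$, the first diagonal entry of (1) is $\gamma(1-\lambda/2)/(1-\lambda\gamma)$. It exceeds one when $\gamma(1+\lambda/2)>1$. If the second action is then updated slowly enough, the matrix of the mean dynamics has positive trace. In the same example $\|M_{\pi,\mu}\|=\gamma/(1-\lambda\gamma)$, so the norm in Theorem 1 cannot be the supremum norm.

## 5 Analysis

We first prove an estimate for a random recursion, which is the main step. We then deduce the two convergence theorems and construct the counterexamples.

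### 5.1 The weights of an uncut trace

Sequences are indexed by $j\ge0$ and extended by zero to $j<0$. Write $|m|=\sum_j|m(j)|$ and $(Sm)(j)=m(j-1)$. Fix $q\in[0,1]$, $\sigma\in(0,1/9]$ and a filtration $(\mathcal F_t)$. We study the recursion
$$m_{t+1}(j)=\big(1-q+\zeta_t(j)\big)m_t(j)+\big(q+\xi_t(j)\big)m_t(j-1).\tag{7}$$
In the application, $t$ is time along a trajectory, $j$ counts how often the return has bootstrapped, and $q\approx1-\lambda$.

The variables $\zeta_t(j)$ and $\xi_t(j)$ are $\mathcal F_{t+1}$-measurable. Conditionally on $\mathcal F_t$, each has mean zero and $L^p$ norm at most $\sigma\sqrt p$ for $2\le p\le\sigma^{-2}$. We also assume $1-q+\zeta_t(j)\ge0$. No independence is assumed, and $q+\xi_t(j)$ may be negative. We abbreviate (7) as
$$m_{t+1}=Bm_t+\Xi_tm_t,\qquad B=(1-q)I+qS.$$

**Lemma 1.** *If $m_0$ is the unit mass at $0$, then for all $t$,*
$$\mathbb E|m_t|\le6\exp\big(C\sigma^2e^{-cq/\sigma^2}\,t\big).$$

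We need two auxiliary results. The first is a crude bound for short times.

**Lemma 2.** *Let $m_0$ be deterministic, $y\in[1,2]$, and $t\sigma^2\le1/72$. Then*
$$\sum_jy^j\|m_t(j)\|_{L^2}\le2\big(1+q(y-1)\big)^t\sum_jy^j|m_0(j)|.$$

*Proof.* Expand $m_t=\sum_{i=0}^tm_t^{(i)}$, where
$$m^{(0)}_t=B^tm_0,\qquad m_t^{(i)}=\sum_{s<t}B^{t-1-s}\,\Xi_s\,m_s^{(i-1)}.$$
Let $V=\sqrt2\sigma(I+S)$, which commutes with $B$, and let $\bar m(j)=|m_0(j)|$. We claim that
$$\|m_t^{(i)}(j)\|_{L^2}\le\binom ti^{1/2}(B^{t-i}V^i\bar m)(j).$$
This is clear for $i=0$. For $i\ge1$, the summands defining $m_t^{(i)}(j)$ are martingale differences. By Minkowski's inequality and induction, the one with index $s$ has norm at most $\binom s{i-1}^{1/2}(B^{t-i}V^i\bar m)(j)$. Orthogonality and $\sum_{s<t}\binom s{i-1}=\binom ti$ prove the claim.

Now multiply by $y^j$ and sum over $j$. Each $B$ contributes a factor $1+q(y-1)$, and each $V$ at most $3\sqrt2\sigma$. Finally, $\sum_i(3\sqrt2\sigma\sqrt t)^i\le2$. ∎

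Fix an integer $J$. For $\rho,K\ge1$, call a sequence $m$ *$(\rho,K)$-regular* if it is positive on $\{0,\dots,J\}$ and
$$m(i)\le K\rho^{\,j-i}m(j)\qquad\text{for }0\le i\le j\le J.$$
For $q<1$, this property is preserved by $B$. It implies $(K\rho,1)$-regularity. The second auxiliary result says that $B$ can remove a large $K$ at a small cost in $\rho$.

**Lemma 3.** *Let $m$ be $(\rho,K)$-regular with $\rho q\le1/5$. If $\beta\in(0,1]$ and $\beta^2qd\ge3\log(2K)$, then $B^dm$ is $(\rho e^{3\beta},2)$-regular.*

*Proof.* Put $f(j)=\rho^jm(j)$, so that $f(i)\le Kf(j)$ for $i\le j\le J$. Let $b$ be the binomial distribution with $d$ trials and success probability $\tilde q=\rho q/(1-q+\rho q)\in[q,1/5]$. Its mean is $\nu=d\tilde q\ge dq$. Up to a constant factor, $\rho^j(B^dm)(j)$ equals
$$F(j)=\sum_lb(l)f(j-l).$$
We must show that $F(i)\le2e^{3\beta h}F(i+h)$ whenever $0\le i\le i+h\le J$.

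If $h>\beta\nu$, this follows from $F(i)\le KF(i+h)$ and $K\le e^{\beta^2\nu/3}$.

Suppose $h\le\beta\nu$. By Chernoff's bound, $b$ gives mass at most $e^{-\beta^2\nu/3}\le1/(2K)$ to the set $\{l>(1+\beta)\nu\}$. For $l$ in this set and $l'$ outside it, $f(i-l)\le Kf(i-l')$. Hence
$$F(i)\le2\sum_{l\le(1+\beta)\nu}b(l)f(i-l).$$
For $l+1\le(1+2\beta)\nu$ we have
$$\frac{b(l)}{b(l+1)}=\frac{(l+1)(1-\tilde q)}{(d-l)\tilde q}\le\frac{(1+2\beta)(1-\tilde q)}{1-(1+2\beta)\tilde q}\le\frac{1+2\beta}{1-\beta/2}\le e^{3\beta}.$$
So $b(l)\le e^{3\beta h}b(l+h)$ for every term of the last sum, which gives the result. ∎

*Proof of Lemma 1.* Put $\kappa=q/\sigma^2$, and fix the absolute constants
$$\Gamma=e^{54},\qquad R=12\Gamma,\qquad R'=e^6\Gamma R,\qquad q_0=1/(5R').$$
Let $\kappa_0$ be a sufficiently large absolute constant.

We will use the following consequence of Markov's inequality, with $p$ a small multiple of $\sigma^{-2}$. If $\|z\|_{L^p}\le C\sigma\sqrt p$ for $2\le p\le\sigma^{-2}$, then for any absolute constant $y>0$,
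$$\mathbb P(|z|>y)\le Ce^{-c/\sigma^2}.\tag{8}$$

**Step 0: two easy cases.** If $\kappa\le\kappa_0$, apply Lemma 2 with $y=1$, conditionally, on successive blocks of length $\lfloor1/(72\sigma^2)\rfloor$. This gives $\mathbb E|m_t|\le2^{1+144\sigma^2t}$, which suffices.

If $q\ge q_0$, then (8) and the Cauchy–Schwarz inequality give
$$\mathbb E[(q+\xi_t(j))^-\mid\mathcal F_t]\le C\sigma^2e^{-c/\sigma^2}.$$
The other coefficient in (7) is nonnegative. Therefore $\mathbb E|m_{t+1}|\le(1+C\sigma^2e^{-c/\sigma^2})\mathbb E|m_t|$, which also suffices.

From now on $q<q_0$ and $\kappa>\kappa_0$. Call the multiples of $\bar d=\lfloor1/(qR')\rfloor$ *grid times*. Let $d_0$ be the least grid time with $qd_0\ge256$, so that $qd_0\le257$, and put $d_i=2^id_0$. Let $n$ be the largest number of the form $d_0+\dots+d_I$ with $n\sigma^2\le1/72$. It exists because $\kappa_0$ is large, and
$$\frac1{216}\le n\sigma^2\le\frac1{72},\qquad\frac\kappa{216}\le qn\le\frac\kappa{72}.$$
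In the definition of regularity, take $J=\lceil2qn\rceil\le3qn$.

We first start the recursion from the probability sequence $g(j)=(1-1/R)R^{-j}$, which is $(R,1)$-regular. We will show that $m_n$ is again $(R,1)$-regular with probability at least $1-Ce^{-c\kappa}$.

**Step 1: the noise is small in relative terms.** Let $\tau$ be the first time at which $m_t$ is not $(R',1)$-regular. For $s<\tau$, $l\ge0$ and $0\le j\le J$, define $z_s^{l,j}$ by
$$(B^lm_{s+1})(j)=(B^{l+1}m_s)(j)\,(1+z_s^{l,j}).\tag{9}$$
Put $z_s^{l,j}=0$ for $s\ge\tau$.

The variable $z_s^{l,j}$ is a linear combination of the $\zeta_s(i)$ and $\xi_s(i)$ with $\mathcal F_s$-measurable coefficients. For $s<\tau$, their absolute values sum to at most
$$\frac{(B^l(I+S)m_s)(j)}{(B^{l+1}m_s)(j)}\le\frac{1+R'}{1-q}.$$
So, conditionally on $\mathcal F_s$, the variable $z=z_s^{l,j}$ is centered and satisfies the hypothesis of (8).

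Let $Y=\log(1+z)$ if $|z|\le1/2$, and $Y=0$ otherwise. Since $|Y|\le\min(2|z|,1)$, its conditional $L^p$ norm is at most $C\sigma\sqrt p$ for *all* $p\ge2$. Since $|Y-z|\le2z^2$, its conditional mean is at most $C\sigma^2$ in absolute value. After centering, $Y$ is therefore conditionally sub-Gaussian with variance proxy $C\sigma^2$.

Put $v(d)=\sqrt{1+qd}$. Fix $j$, an interval of $d\le n$ consecutive times $s$, and a deterministic index $l_s$ for each of them. The conditional means of the corresponding variables $Y$ total at most $C\sigma^2d$ in absolute value. This is at most $v(d)/2$, because $v(d)\ge\sqrt{\kappa\sigma^2d}$, $\sigma^2d\le1$, and $\kappa_0$ is large. We apply the maximal form of Azuma's inequality, together with (8). Outside an event of probability
$$2e^{-cv(d)^2/(\sigma^2d)}+Cne^{-c/\sigma^2}\le Ce^{-c\kappa},$$
we have $|z_s^{l_s,j}|\le1/2$ throughout the interval, and all partial sums of $\log(1+z_s^{l_s,j})$ are at most $v(d)$ in absolute value.

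We use this for every $j\le J$ and two families of intervals in $[0,n]$:

- intervals $[t,t')$ between any two grid times, with $l_s=t'-1-s$;
- intervals between consecutive grid times, with $l_s=0$.

There are at most $C\kappa$ grid times in $[0,n]$, and hence at most $C\kappa^3$ requirements. All of them hold on an event $E$ with $\mathbb P(E^c)\le Ce^{-c\kappa}$.

On $E$, telescoping (9) shows that for grid times $t<t'\le\min(\tau,n)$ and all $j\le J$,
$$e^{-v(t'-t)}\le\frac{m_{t'}(j)}{(B^{t'-t}m_t)(j)}\le e^{v(t'-t)}.\tag{10}$$
For $s<\tau$ we also have $1-q\le(Bm_s)(j)/m_s(j)\le1+qR'$. Moreover, $\bar dqR'\le1$ and $v(\bar d)\le2$. So on $E$, for every grid time $t<\tau$, every $t\le t'\le\min(t+\bar d,\tau,n)$, and all $j\le J$,
$$e^{-3}\le m_{t'}(j)/m_t(j)\le e^3.\tag{11}$$

**Step 2: regularity is restored.** We work on $E$. Put $K_i=2e^{2v(d_i)}$.

*Claim.* Let $t$ and $t'=t+d_{i-1}+\dots+d_0$ be grid times with $t'\le\min(\tau,n)$, where the sum is empty if $i=0$. If $m_t$ is $(\rho,K_i)$-regular with $\rho\le R$, then $m_{t'}$ is $(\Gamma\rho,1)$-regular.

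To prove the claim, traverse intervals of lengths $d_{i-1},\dots,d_0$ in this order. Put $\beta_l=4(qd_l)^{-1/4}\le2^{-l/4}$. Then $\sum_l\beta_l<7$ and
$$\beta_l^2qd_l=16\sqrt{qd_l}\ge3\log4+6\sqrt{1+2qd_l}=3\log(2K_{l+1}).$$
By Lemma 3 and (10), the interval of length $d_l$ turns $(\rho',K_{l+1})$-regularity into $(\rho'e^{3\beta_l},K_l)$-regularity. The lemma applies because $\rho'q\le e^{21}Rq\le1/5$ at each stage. We end with $(e^{21}\rho,K_0)$-regularity, and $K_0\le e^{33}$. This proves the claim.

Every grid time $t'\le\min(\tau,n)$ can be written as in the claim with $0\le t<d_i$. The sequence $B^tg$ is $(R,1)$-regular, so by (10), $m_t$ is $(R,K_i)$-regular. Thus $m_{t'}$ is $(\Gamma R,1)$-regular.

Suppose that $\tau\le n$. Apply this at the last grid time before $\tau$, and then use (11). It follows that $m_\tau$ is $(e^6\Gamma R,1)$-regular, which contradicts the definition of $\tau$. Hence $\tau>n$.

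At time $n=d_I+d_{I-1}+\dots+d_0$ we can do better. Let $b$ be the binomial distribution with parameters $d_I\ge n/2$ and $q$. For $1\le l\le J$,
$$\frac{b(l-1)}{b(l)}\le\frac{J}{(d_I-J)q}\le12,$$
because $J\le3qn\le n/4$. The convolution $B^{d_I}g$ of $b$ with $g$ is therefore $(12,1)$-regular. By (10), $m_{d_I}$ is $(12,K_I)$-regular. The claim now shows that $m_n$ is $(R,1)$-regular on $E$.

**Step 3: a norm that hardly grows.** For a summable sequence $m$, define
$$c_j(m)=\frac{Rm(j)-m(j-1)}{R-1},\qquad N(m)=\sum_j|c_j(m)|.$$
Then $m=\sum_jc_j(m)S^jg$ and $\sum_jc_j(m)=\sum_jm(j)$. Also $|m|\le N(m)\le3|m|$.

Still starting from $g$, we have $\mathbb E\sum_jm_n(j)=1$. On $E$ we have $c_j(m_n)\ge0$ for all $j\le J$. Therefore
$$\mathbb EN(m_n)=1+2\,\mathbb E\sum_jc_j(m_n)^-\le1+6\,\mathbb E\sum_{j\ge J}|m_n(j)|+6\,\mathbb E\big[|m_n|\,\mathbb I_{E^c}\big].$$
Lemma 2 with $y=2$ bounds the first expectation on the right by $4\cdot2^{-J}e^{qn}\le4(e/4)^{qn}$. Lemma 2 with $y=1$ and the Cauchy–Schwarz inequality bound the second by $2\,\mathbb P(E^c)^{1/2}$. Hence $\mathbb EN(m_n)\le1+Ce^{-c\kappa}$.

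The hypotheses on (7) are invariant under shifts of $j$ and $t$, and under conditioning on the past. Now start from the unit mass at $0$, and decompose $m_t$ into shifts of $g$. By linearity,
$$\mathbb E[N(m_{t+n})\mid\mathcal F_t]\le(1+Ce^{-c\kappa})N(m_t).$$
Iterate this from $N(m_0)\le3$, and use Lemma 2 on the last incomplete block. We obtain $\mathbb E|m_t|\le6(1+Ce^{-c\kappa})^{t/n}$. Since $1/n\le216\sigma^2$, the lemma follows. ∎

### 5.2 λ-returns for policy evaluation and control

Let $(\pi_j,\mu_j)_{j\ge0}$ be any sequence of policies in an $\varepsilon$-close set. Define operators on functions of the state by
$$G_j=(I-\lambda\gamma P_{\mu_j})^{-1},\qquad A_j=\gamma(P_{\pi_j}-\lambda P_{\mu_j}),\qquad W_j=G_0A_0G_1\cdots A_{j-1}G_j.$$

**Lemma 4.** *If (5) holds with $c_0$ small enough, then for every $x$,*
$$\sum_{j\ge0}\theta^j\sum_y|W_j(x,y)|\le\frac{18}{1-\gamma}.$$

*Proof.* Run the Markov chain $(x_t)$ with kernel $P_0$ from $x$. Let $\varphi_t(j)$ and $\psi_t(j)$ be the likelihood ratios of $P_{\pi_j}$ and $P_{\mu_j}$ to $P_0$, evaluated at the transition $(x_t,x_{t+1})$. Put $Z=\lambda+\theta(1-\lambda)$, so that $1\le Z\le1+(1-\gamma)/4$. Starting from the unit mass at $0$, define
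$$m_{t+1}(j)=\frac\lambda Z\,\psi_t(j)\,m_t(j)+\frac\theta Z\big(\varphi_t(j-1)-\lambda\psi_t(j-1)\big)m_t(j-1).$$
Expand each $G_i$ in its Neumann series, and group the terms of $W_j$ by their number $t$ of transitions. This gives
$$\theta^j(W_jf)(x)=\sum_{t\ge0}(\gamma Z)^t\,\mathbb E[m_t(j)f(x_t)].$$
The sum in the lemma is therefore at most $\sum_t(\gamma Z)^t\,\mathbb E|m_t|$.

The recursion has the form (7), with $q=1-\lambda/Z\ge1-\lambda$ and $\sigma=3\varepsilon$. By (5), $\sigma\le1/9$ when $c_0$ is small. Lemma 1 gives $\mathbb E|m_t|\le6e^{\chi t}$, where
$$\chi=C\varepsilon^2e^{-c(1-\lambda)/\varepsilon^2}.$$

We check that $\chi\le(1-\gamma)/4$ for small $c_0$, using $1-\lambda\gamma\le(1-\lambda)+(1-\gamma)$. If $1-\lambda\le1-\gamma$, then (5) gives $\varepsilon^2\le2c_0(1-\gamma)$, which is enough. Otherwise $1-\lambda\ge(1-\lambda\gamma)/2$, and (5) gives $c(1-\lambda)/\varepsilon^2\ge L$. In that case
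$$\chi\le Cc_0(1-\lambda\gamma)e^{-L}\le Cc_0(1-\gamma).$$
Consequently $\gamma Ze^\chi\le e^{-(1-\gamma)/2}\le1-(1-\gamma)/3$. Summing the geometric series proves the lemma. ∎

*Proof of Theorem 1.* (a) By (1),
$$M_{\pi_0,\mu_0}\cdots M_{\pi_{k-1},\mu_{k-1}}=\gamma PW_{k-1}(\pi_{k-1}-\lambda\mu_{k-1}).\tag{12}$$
By Lemma 4, this product has norm at most $36\,\theta^{1-k}/(1-\gamma)$. Following Rota and Strang [20], define
$$\|Q\|_\circ=\sup\ \theta^k\|M_{\pi_0,\mu_0}\cdots M_{\pi_{k-1},\mu_{k-1}}Q\|,$$
where the supremum is over $k\ge0$ and all policies in $\Pi$. This is a finite norm, and $\|M_{\pi,\mu}Q\|_\circ\le\|Q\|_\circ/\theta$.

(b) Put $\Delta_i=Q_i-Q^*$ and $\delta=\mathcal TQ_0-Q_0$. By (2) there are policies $\tilde\pi_i$ with
$$\Delta_{i+1}=M_{\tilde\pi_i,\mu_i}\Delta_i,\qquad\Delta_0=-(I-\gamma P^{\tilde\pi_0})^{-1}\delta=-\delta-\gamma P(I-\gamma P_{\tilde\pi_0})^{-1}\tilde\pi_0\delta.$$
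This proves the bound for $k=0$. For $k\ge1$, apply Lemma 4 to the sequence
$$(\tilde\pi_{k-1},\mu_{k-1}),\ \dots,\ (\tilde\pi_0,\mu_0),\ (\tilde\pi_0,\tilde\pi_0),\ (\tilde\pi_0,\tilde\pi_0),\ \dots$$
For its constant tail, $\|G_kA_k\|=\gamma(1-\lambda)/(1-\lambda\gamma)<1$, and
$$(I-\gamma P_{\tilde\pi_0})^{-1}=\sum_{i\ge0}(G_kA_k)^iG_k.$$
Together with (12), this yields
$$\Delta_k=-\gamma P\Big[W_{k-1}(\tilde\pi_0-\lambda\mu_0)\delta+\sum_{j\ge k}W_j\tilde\pi_0\delta\Big].$$
Hence $\|\Delta_k\|\le36\,\theta^{1-k}\|\delta\|/(1-\gamma)$, and $36\,\theta\le45$. ∎

### 5.3 Convergence with Samples

*Proof of Theorem 2.* Let $\Delta_k$ be $Q_k-Q^*$ or $Q_k-Q^\pi$, as appropriate. By the Markov property and (2), the double sum in (6) has conditional mean $D_k(M_k-I)\Delta_k$. Here $M_k$ is one of the operators (1), and $D_k$ acts coordinatewise. By Assumption 1, the double sum has conditional second moment $O(1+\|\Delta_k\|^2)$. The absorbing coordinates of $\Delta_k$ and $M_k\Delta_k$ vanish.

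We use a smooth substitute for the contraction norm, as in [1]. Any norm in finite dimension can be approximated by the $\ell^p$ norm of finitely many linear functionals, with $p\ge2$ finite. Choose such a norm $\|\cdot\|_s$ with
$$\|Q\|_\circ\le\|Q\|_s\le\sqrt\theta\,\|Q\|_\circ.$$
Its square has a Lipschitz gradient, and each $M_k$ contracts it by the factor $1-b$, where $b=1-\theta^{-1/2}>0$.

By Assumption 3, almost surely and for all large $k$,
$$\big\|\mathbb E[\Delta_{k+1}\mid\mathcal H_k]\big\|_s\le\big(1-b\eta_k+o(\eta_k)\big)\|\Delta_k\|_s.$$
Assumptions 2 and 3 also give $\alpha_k=O(\eta_k)$. So $V_k=\|\Delta_k\|_s^2$ satisfies
$$\mathbb E[V_{k+1}\mid\mathcal H_k]\le(1+e_k)V_k+e_k-b\eta_kV_k.$$
Here $e_k\ge0$ is $\mathcal H_k$-measurable and eventually $O(\eta_k^2)$, hence almost surely summable.

For a nonnegative process satisfying such an inequality, the Robbins–Siegmund theorem [19] states that $V_k$ converges and $\sum_k\eta_kV_k<\infty$ almost surely. Since $\sum\eta_k=\infty$, the limit is zero. ∎

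### 5.4 Failure of Convergence

Write $u=1-\lambda\gamma$. Both constructions use a random walk with actions $a\in\{+1,-1\}$. It steps up with probability $(1+a\varepsilon)/2$, and down otherwise. Taking the symmetric walk as reference shows that the action strength is at most $\varepsilon$. By (1), $M_{\pi,\mu}$ maps $Pw$ to $Pw'$, where
$$w'=\gamma\big[\lambda P_\mu w'+(P_\pi-\lambda P_\mu)w\big].\tag{13}$$

*Proof of Theorem 3(a).* Run the walk on a cycle of length $n=\lfloor2\pi/\sqrt u\rfloor$, and put $\omega=2\pi/n\in[\sqrt u,2\sqrt u]$. Action $+1$ earns $1$, and action $-1$ earns $0$. The behavior chooses $-1$ with probability $3/4$.

The optimal action gap is $1$. So on $\{\|Q-Q^*\|<1/2\}$ the greedy policy $\pi$ always chooses $+1$, and the update is affine.

The function $w(x)=e^{i\omega x}$ is an eigenvector of $P_\pi$ and of $P_\mu$. By (13), $Pw$ is an eigenvector of $M_{\pi,\mu}$ with eigenvalue
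$$z=1-\frac{1-\gamma\cos\omega-i\gamma\varepsilon\sin\omega}{1-\lambda\gamma\cos\omega+\frac i2\lambda\gamma\varepsilon\sin\omega}.$$
The real part of the fraction has the sign of
$$(1-\gamma\cos\omega)(1-\lambda\gamma\cos\omega)-\tfrac12\lambda\gamma^2\varepsilon^2\sin^2\omega\ \le\ \tfrac94\omega^4-\tfrac1{16}\varepsilon^2\omega^2\ <\ 0.$$
Here we used $u\le\omega^2\le4u$, $\sin\omega\ge\omega/2$, $\lambda\gamma^2\ge(1-u)^2\ge1/2$, and $\varepsilon^2>144u$. Thus $\operatorname{Re}z>1$, and $|1+\alpha(z-1)|>1$ for every $\alpha>0$.

If $\varepsilon$ is replaced by $0$, then $|z|<1$. So some intermediate value of $\varepsilon$ gives $|z|=1$. In that MDP, $Q_k=Q^*+\delta\operatorname{Re}(z^kPw)$ solves the control iteration for every small $\delta>0$. It stays a fixed Euclidean distance from $Q^*$, the only fixed point, and so does not converge. ∎

*Proof of Theorem 3(b).* If $\varepsilon^2>144u$, use the first MDP of part (a) with zero rewards and the constant target $+1$. We may therefore assume $\kappa=u/\varepsilon^2\ge1/144$.

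Put $n=\lfloor1/(10u)\rfloor$ and $\phi=\arctan\varepsilon$. Then $n\ge1/(20u)\ge5/\varepsilon$. The walk starts at a root, at position $0$, and makes $n$ steps. The state records the time and the position. If the final position $s$ satisfies $\cos(\phi s)\le-1/2$, the last step leads to an absorbing state. Otherwise it leads back to the root. The behavior is uniform, and $\pi_k$ always chooses the action $(-1)^k$.

Under the behavior, write $\xi=\pm\varepsilon$ according to the direction of a step. We look for a solution of (13) of the form
$$w_k=z^k\big(f+(-1)^kg\big),\qquad z>1,$$
with $f=g=0$ at the absorbing state. Comparing the constant and alternating terms gives
$$\binom{f(x)}{g(x)}=\gamma\,\mathbb E_\mu\Big[F_z(\xi)\binom{f(x')}{g(x')}\Big],\qquad F_z(\xi)=\begin{pmatrix}\lambda+\frac{1-\lambda}z&\frac\xi z\\[2pt]-\frac\xi z&\lambda-\frac{1-\lambda}z\end{pmatrix},$$
where $x'$ is the next state. A nonzero solution exists if $1$ is an eigenvalue of
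$$H(z)=\gamma^n\,\mathbb E_\mu\big[F_z(\xi_1)\cdots F_z(\xi_n)\,\mathbb I\{\text{return to the root}\}\big].$$

Reversing all the signs $\xi_i$ preserves the return event and conjugates the product by $\operatorname{diag}(1,-1)$. Hence $H(z)$ is diagonal. Also $\lim_{z\to\infty}H_{11}(z)\le(\lambda\gamma)^n<1$. By continuity, it suffices to show that $H_{11}(1)>1$.

The matrix $F_1(\xi)/\sqrt{1+\varepsilon^2}$ is within $2u$, in spectral norm, of a rotation through $\pm\phi$. Since $(1+2u)^n-1\le1/4$, the upper left entry of the product is at most
$$(1+\varepsilon^2)^{n/2}\big(\cos(\phi s)+\tfrac14\big).$$
On absorbed paths this is at most $-1/4$. The expectation of that entry over all paths is $1$. So if $p$ is the probability of absorption in one round,
$$H_{11}(1)\ge\gamma^n(1+p/4).$$

It remains to bound $p$. The interval $[2\pi/(3\phi),4\pi/(3\phi)]$ lies in $[0,5/\varepsilon]$, and contains at least $1/(2\varepsilon)$ integers with the parity of $n$. By the standard entropy bound for binomial coefficients, each such position $s$ has probability at least $(2n)^{-1/2}e^{-s^2/n}$. Therefore
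$$p\ge\tfrac12\sqrt{5\kappa}\,e^{-500\kappa}\ge\tfrac1{11}e^{-500\kappa}.$$
Since $L\ge1000\kappa$ and $\kappa\ge1/144$, we have $n(1-\gamma)\le e^{1-L}/10<p/5$. It follows that
$$H_{11}(1)>(1-p/5)(1+p/4)\ge1.$$

Thus $w_k$ grows exponentially. So does $Q_k=Pw_k$, because $w_{k+1}=\gamma(I-\lambda\gamma P_\mu)^{-1}(\pi_k-\lambda\mu)Q_k$. ∎

## 6 Application to Controlled Diffusions

Consider a system simulated with time step $h$:
$$x'=x+h\,b(x)+\Sigma(x)\big(h\,g(x,a)+\sqrt h\,Z\big),\qquad Z\sim\mathcal N(0,I),\qquad\|g(x,a)\|_2\le G.$$
The control acts through the same channels as the noise. The dimension is arbitrary, $\Sigma$ may be degenerate, and no smoothness is required.

To obtain a finite MDP, map $x'$ to a finite set of states by any rule that does not depend on the action, such as randomized interpolation on a grid. Assume $|r|\le h$. Put $\gamma=e^{-\beta h}$ and $\lambda=e^{-h/\ell}$, so that $\beta>0$ is the discount rate and $\ell>0$ is the physical duration of the trace.

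**Corollary 1.** *Suppose $h(\beta+1/\ell)\le1$ and*
$$4G^2\Big(1+\log\big(1+\tfrac1{\beta\ell}\big)\Big)\le c_0\Big(\beta+\frac1\ell\Big).\tag{14}$$
*Then for every sequence of behavior policies, the control iteration in (4) with $Q_0=0$ satisfies*
$$\|Q_k-Q^*\|\le\frac{90}\beta\exp\Big(-\frac{k\beta\ell}{5(1+\beta\ell)}\Big).$$

*Proof.* The likelihood ratio of $\mathcal N(v,I)$ to $\mathcal N(0,I)$ is $f_v(Z)=e^{\langle v,Z\rangle-\|v\|_2^2/2}$. Gaussian hypercontractivity [15] states that the Ornstein–Uhlenbeck operator with correlation $\rho=(p-1)^{-1/2}$ has norm one from $L^2$ to $L^p$. This operator maps $f_{v/\rho}-1$ to $f_v-1$. Hence
$$\|f_v-1\|_{L^p}^2\le e^{(p-1)\|v\|_2^2}-1\le2p\|v\|_2^2\qquad\text{if }p\|v\|_2^2\le1.$$
Taking $v=\sqrt h\,g(x,a)$ gives (3) with $\varepsilon^2=2G^2h$.

We also have
$$1-\lambda\gamma\ge\frac h2\Big(\beta+\frac1\ell\Big),\qquad\frac{1-\lambda\gamma}{1-\gamma}\le1+\frac1{\beta\ell}.$$
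So (14) implies (5). Now apply Theorem 1(b), using $\|r\|/(1-\gamma)\le2/\beta$ and $\log(1+y/4)\ge y/5$ for $y\in[0,1]$. ∎

For every $G$ and $\beta$, condition (14) holds once $\ell$ is small enough. Neither (14) nor the error bound involves $h$, the dimension or the grid. As $h\to0$, the corollary allows $\lambda=1-\Theta(h)$, whereas the control condition of [6] requires $\lambda=O(h)$.

Cutting traces loses this property. Take a deterministic greedy target and a uniform behavior over $|\mathcal A|\ge2$ actions. Watkins's Q(λ), Tree Backup and Retrace then all have the expected update
$$Q\mapsto Q+\big(I-\tfrac{\lambda\gamma}{|\mathcal A|}P^\pi\big)^{-1}(\mathcal TQ-Q).$$
This multiplies a constant error by at least $1-2(1-\gamma)$. These methods therefore need $\Omega(1/(\beta h))$ iterations to halve such an error, for every choice of $\lambda$. The comparison concerns expected updates, and we make no claim about sample complexity.

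## 7 Related Work

### 7.1 Policy Evaluation

The operators, and the idea of a tradeoff between trace length and policy distance, are due to Harutyunyan et al. [6]. Tang, Valko and Munos [22] interpret the iterates for $\lambda=1$ as Taylor expansions about the behavior policy, with the same radius $(1-\gamma)/\gamma$. Operator splitting value iteration [17] has a similar algebraic form, with an approximate model in place of $P_\mu$, and also measures discrepancy between transition kernels.

Definition 1 is stronger than a bound of the same order in $L^1$. Theorem 1(a) therefore complements the evaluation theorem of [6]. Where it applies, the admissible distance grows from order $(1-\gamma)/\lambda$ to order $\sqrt{(1-\lambda\gamma)/L}$.

### 7.2 Control

Retrace [14] and its trajectory-aware extensions [3] obtain convergence by bounding traces with action probability ratios. Peng's Q(λ) keeps its traces, but its fixed point is biased under a fixed behavior [6, 9]. Gated Q-learning [2] adjusts this bias against trace length.

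For Q\*(λ), Kozuno et al. [9] give an oscillating example at $\lambda=1$, and observe that exactly greedy behavior gives convergence. The recent limiting-kernel method of Ok et al. [16] converges in control under the same conditions as the iteration of [6]. We know of no earlier guarantee for Q\*(λ) that permits $\lambda$ and $\gamma$ near one under arbitrary behavior.

### 7.3 Continuous Time and Proof Techniques

The degeneration of one-step Q-learning at small time steps is well known [12]. Continuous-time methods respond by learning a rescaled advantage [7, 24].

The closest convergence result we know is that of Kerimkulov, Šiška and Szpruch [8]. They analyze policy and gradient iterations for finite-horizon controlled diffusions, using weighted $L^2$ estimates for backward stochastic differential equations. Estimates of that kind correspond to Lemma 2, which alone gives only the condition $\varepsilon^2\le c(1-\gamma)$. The factor $e^{-cq/\sigma^2}$ in Lemma 1 is what permits much longer horizons.

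Several ideas in the proof have precedents elsewhere. Cancellation among small likelihood ratios also underlies advanced composition in differential privacy [4]. Recursion (7) resembles a signed version of the O'Connell–Yor polymer [13]. Bounding ratios of neighboring values of a positive heat flow is in the spirit of the gradient estimates of Li and Yau [11] and Hamilton [5]. Our finite approximations of diffusions follow the general approach of Kushner and Dupuis [10].

## 8 Conclusion

When each action has an effect of size at most $\varepsilon$ on the transition distribution, the expected naive Q(λ) update converges under arbitrary behavior with traces of length nearly $\varepsilon^{-2}$. The sampled algorithm does so too if its update rates are balanced. This scale cannot be improved in general. For diffusions controlled through their noise, it corresponds to a trace of fixed physical duration.

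The logarithm in our condition is needed when targets can change arbitrarily, in the range covered by Theorem 3(b). Whether greediness of the targets removes it remains open.
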